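\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Optimal time--space trade-off for hybrid ground state computation with a black-box Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to polylogarithmic factors, the time that a quantum-classical hybrid algorithm needs to compute a ground state as a classical vector. The Hamiltonian has dimension $N$, norm at most one, a non-degenerate ground state and a known lower bound $\Delta$ on its gap. It is accessed only as a black box, through Hamiltonian simulation or a block encoding. Time counts gates and measurements as well as queries. With polylogarithmically many qubits, no QRAM and no initial guess, the optimal time for Euclidean error $\epsilon\le1/12$ is $\widetilde\Theta(N^{4/3}\Delta^{-2/3}\epsilon^{-1}+N\Delta^{-1}\epsilon^{-1})$. Repeated state preparation, by comparison, scales as $N^{3/2}$. We also find the optimal time for every larger number of qubits and every amount of QRAM. The algorithm amplifies blocks of the filtered Hamiltonian and needs no sparsity. The lower bound allows unlimited classical memory and computation, and arbitrary feed-forward from mid-circuit measurements. It shows that, at constant gap and precision, nearly linear time requires a nearly linear number of qubits or QRAM bits.
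\end{abstract}
\maketitle

\section{Introduction}

Finding the ground state of a Hamiltonian is one of the main intended uses of a quantum computer. When the output is a quantum state, polynomial filtering gives algorithms with essentially optimal query complexity \cite{LT20,DLT22,CGWZ26}. Many applications need the amplitudes themselves. The answer is then a list of $N$ numbers, and the natural target is a running time nearly linear in $N$.

Ko, Park and Choi \cite{KPC24} proposed a hybrid architecture for this task. The iterate is stored on a classical computer, and a quantum device with $\log_2N+\cO(1)$ qubits estimates individual elements of a filter $p(H)$. At fixed precision, their iteration bound is $\tO(Ns^2)$ when $p(H)$ is $s$-sparse and $\tO(N^3)$ in general. Chen, Gily\'en and de Wolf \cite{CGW24} reach nearly linear time from a block encoding without any sparsity assumption. They keep the iterate in a quantum-readable classical memory (QRAM) of $\tO(N)$ bits, and they ask whether fewer QRAM bits, or none, would suffice.

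These works leave a basic question open: how fast can a small quantum device and a large classical computer find a ground state together? Query complexity does not answer it. A small device can attain the optimal number of queries if it is allowed $\tO(N)$ gates to reload the iterate between them \cite{CGW24}. The issue is whether such reloading can be avoided by some other method.

In this paper, we answer the question for black-box Hamiltonians with a non-degenerate ground state. At constant gap and precision, and with polylogarithmically many qubits, the answer is $\widetilde\Theta(N^{4/3})$. The exponent has a simple origin. Loading $m$ known amplitudes costs about $m$ gates, and they can be grown into the whole ground state with about $\sqrt{N/m}$ filter applications, without being loaded again. About $N$ such runs are needed, and the two costs balance at $m=N^{1/3}$. Our main work is to prove that no hybrid algorithm does better.

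\section*{Contribution}
The following results concern Problem~\ref{prob} in the model of Section~\ref{sec:model}.
\begin{itemize}
\item With $S$ qubits, where $S$ is at least polylogarithmic, and $M$ bits of QRAM, the optimal time is
\begin{equation}\label{eq:main}
\widetilde\Theta\left(\frac{N}{\Delta\epsilon}\sqrt{\frac{N}{m_*}}\right),\qquad
m_*=\min\left\{N,\;M+\left(\frac{NS^2}{\Delta^2}\right)^{1/3}\right\}
\end{equation}
(Theorem~\ref{thm:main}). In particular, time $\tO(N/(\Delta\epsilon))$ is possible exactly when $M=\widetilde\Omega(N)$ or $S=\widetilde\Omega(N\Delta)$. This answers the QRAM question of \cite{CGW24} for block-encoded inputs.

\item The algorithm needs neither sparsity nor an initial guess (Theorem~\ref{thm:upper}). It has the Heisenberg scaling $1/\epsilon$, and its classical work obeys the same bound as its quantum work.

\item The lower bound holds for arbitrary adaptive classical control (Theorem~\ref{thm:lower}). Thus the architecture of \cite{KPC24} cannot reach nearly linear time without an additional assumption, such as their sparsity condition. At constant gap, an initial guess with overlap $\cO(N^{-1/3})$ does not help.

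\item For dense matrices with constant gap and entries of size $\tO(N^{-1/2})$, given by an entry oracle, the algorithm takes time $\tO(N^{5/3}/\epsilon)$ with polylogarithmically many qubits and no QRAM (Corollary~\ref{cor:dense}).
\end{itemize}

\section*{Comparison to existing algorithms}

Table~\ref{tab} lists the bounds that apply without structural assumptions. We know of no earlier bound below $N^{3/2}$ for a device with polylogarithmically many qubits and no QRAM, and of no earlier superlinear lower bound for this task. For constant gap, tomography gives a query lower bound of order $N/\epsilon$ up to logarithms \cite{ACGN23}. Methods that exploit sparsity \cite{KPC24,CWZ26}, and classical methods such as Lanczos that read the entries of $H$, are not subject to our lower bound.

\begin{table}[htbp]
\begin{tabular}{|l|c|c|c|}
\hline
Method & Qubits & QRAM bits & Time\\ \hline
State preparation \cite{LT20} and sampling & polylog & $0$ & $N^{3/2}/(\Delta\epsilon^2)$\\ \hline
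Noisy power method \cite{CGW24} & polylog & $N$ & $N/(\Delta\epsilon)$\\ \hline
The same with explicit loading circuits & polylog & $0$ & $N^2/\epsilon+N/(\Delta\epsilon)$\\ \hline
This work (optimal) & polylog & $0$ & $N^{4/3}/(\Delta^{2/3}\epsilon)+N/(\Delta\epsilon)$\\ \hline
This work (optimal) & $S$ & $M$ & Eq.~\eqref{eq:main}\\ \hline
\end{tabular}
\caption{Cost of computing the ground state to Euclidean error $\epsilon$ from black-box access, without an initial guess. Polylogarithmic factors are omitted.}
\label{tab}
\end{table}

The closest lower bound is due to Aaronson and Kuperberg \cite{AK07}. They show that finding a Haar-random marked state with $m$ bits of classical advice takes about $\sqrt{N/m}$ queries. Our hard instances are of the same kind. Here, however, the classical computer accumulates unlimited information about the state, interacts with the device, and must learn the whole vector. Counting arguments bound the gate cost of a single QRAM lookup \cite{JR23}, but do not show that a task requires such lookups. For memory requirements in other quantum problems, see \cite{CHKLS24,HHL26,GJX26}.

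Several of our ingredients are borrowed. Balancing explicit loading against amplification appears in collision finding without QRAM \cite{CNS17}. Recovering a state from one of its projections underlies state restoration \cite{FGH10}. Tomography with $1/\epsilon$ scaling is from \cite{ACGN23,CGW24}. Cutting a computation into segments, at a price exponential in the memory size, goes back to \cite{BC82,KSW07}. Viewing amplitudes as polynomials in the oracle is the polynomial method \cite{BBCMW01}, used with trigonometric polynomials in \cite{MW23}. The new step in our lower bound is to continue the ground-state projector to a non-Hermitian one and to bound the norm of the resulting computation from both sides.

\section*{Organization}
Section~\ref{sec:prelim} gives the problem, the model and standard subroutines. Section~\ref{sec:alg} describes the algorithm and states the upper and lower bounds. Section~\ref{sec:cases} treats initial guesses and dense matrices. The proofs of the main results are in the appendices.

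\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. Throughout,
\[
N=2^n\ge16,\qquad 0<\Delta\le1,\qquad 0<\epsilon\le\tfrac1{12},\qquad
\Lambda=\left\lceil\log_2\frac{N}{\Delta\epsilon}\right\rceil .
\]
A tilde hides powers of $\Lambda$, and $c,C$ denote positive absolute constants. An error is \emph{negligible} if it can be made smaller than $2^{-C\Lambda}$, for any chosen $C$, within the stated cost.

\begin{problem}[Computing a ground state as a classical vector]\label{prob}
Let $H\in\C^{N\times N}$ be Hermitian, with $\norm H\le1$, eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfying $\lambda_2-\lambda_1\ge\Delta$, and unit ground state $\psi$. Given $\Delta$, $\epsilon$ and queries to $H$, output a unit vector $x\in\C^N$ such that, with probability at least $2/3$,
\[
\min_{\alpha\in\mathbb R}\norm{x-e^{i\alpha}\psi}\le\epsilon .
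\]
\end{problem}

A query applies controlled-$U_H$ or its inverse. Here $U_H$ is either $e^{-iH}$ or an arbitrary block encoding of $H$ with $\tO(1)$ ancillas, that is, a unitary whose block with all ancillas in $\ket0$ equals $H$. Our results hold for each choice.

\subsection{Hybrid algorithms}\label{sec:model}
An \emph{$(S,M)$-hybrid algorithm} is a randomized classical controller attached to $S$ qubits and $M\ge0$ bits $z_1,\dots,z_M$ of QRAM, all initially zero. The controller issues the following instructions one at a time:
\begin{enumerate}
\item apply an arbitrary two-qubit gate to any pair of qubits;
\item measure a qubit in the computational basis and report the outcome;
\item apply a query to a designated register;
\item write one QRAM bit;
\item apply the read operation $\ket{i,b}\mapsto\ket{i,b\oplus z_i}$ to a designated register.
\end{enumerate}
Each instruction, and the final output, may depend on all earlier outcomes. The \emph{time} $T$ is the worst-case number of instructions, and $Q\le T$ is the worst-case number of queries. The controller's own memory and computation are free.

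\subsection{The ground-state projector from quantum filtering}\label{sec:filter}
Let $P=\psi\psi^\dagger$. We use the following standard facts \cite{LT20,AGGW20}, each with $\tO(1)$ qubits, no QRAM and negligible error. The energy $\lambda_1$ can be found to within $\Delta/4$ in time $\tO(\sqrt N/\Delta)$. After that, a block encoding of $P$ costs $\tO(1/\Delta)$ and a copy of $\psi$ costs $\tO(\sqrt N/\Delta)$.

For the filter one may use boosted phase estimation of $e^{-iH}$, simulated from a block encoding if necessary \cite{LC19}. The energy search and the state preparation start from a maximally entangled state, whose projection under $P\otimes I$ has norm $N^{-1/2}$.

\subsection{Amplification, loading and tomography}
Suppose that a unitary $W$ and orthogonal projectors $\Pi,\Pi'$ satisfy $\Pi'W\Pi=\sigma xy^\dagger$, with unit vectors $x,y$ and $\sigma\ge0$. For odd $k$, amplitude amplification \cite{GSLW19} uses $k$ calls to $W^{\pm1}$ and $\cO(k)$ reflections about $\Pi$ and $\Pi'$ to produce the block
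\begin{equation}\label{eq:aa}
\mu_k(\sigma)\,xy^\dagger,\qquad \mu_k(\sigma)=\sin(k\arcsin\sigma).
\end{equation}
If $k\sigma\le1/4$, then $k\sigma/2\le\mu_k(\sigma)\le1/2$. In this range we undo the amplification classically with
\[
G_k(y)=\sin\left(\frac{\arcsin\norm y}{k}\right)\frac{y}{\norm y},\qquad G_k(0)=0 .
\]
The radial profile of $G_k$ vanishes at zero and has derivative in $[0,2/k]$ on $[0,3/4]$. Hence $G_k$ is $(2/k)$-Lipschitz on the ball of radius $3/4$.

A circuit $W$ \emph{prepares} a vector $y$, with $\norm y\le1$, if $y$ is the component of $W\ket0$ in which all ancillas are zero. To \emph{load} a classically known vector is to apply a circuit that prepares it, possibly inverted or controlled. In the next two lemmas $m\le N$ is a power of two.

\begin{lemma}\label{lem:load}
After $\tO(m)$ classical operations, a known vector in $\C^m$ can be loaded with negligible error in either of two ways:
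\begin{enumerate}
\item[(a)] on $r\le m$ registers at once, with $\tO(m)$ gates in total, $\tO(r)$ qubits and no QRAM;
\item[(b)] in time $\tO(1)$ per load, after $\tO(m)$ bits have been written to QRAM.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tomo}
Let $W$ prepare $y\in\C^m$, and let $2^{-C\Lambda}\le\delta<1$. One can compute $\hat y$ with $\norm{\hat y-y}\le\delta$, except with negligible probability, in $\tO(1)$ rounds. Each round runs two circuits $\Theta(m\Lambda)$ times each. Each circuit consists of $\cO(1/\delta)$ controlled calls to $W^{\pm1}$, $\cO(1/\delta)$ loads of one known vector in $\C^m$, and $\tO(1/\delta)$ other gates, provided $W$ acts on $\tO(1)$ qubits.
\end{lemma}

Both lemmas follow from known techniques. We prove them in Appendix A because we need this particular structure of the circuits.

\section{Algorithm description}\label{sec:alg}

\subsection*{Amplified blocks}
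A \emph{block} is a set $B$ of $2^\ell$ indices that share their first $n-\ell$ bits. Let $\Pi_B$ be the corresponding coordinate projector, and write $\Pi_B\psi=a_B\psi_B$, where $a_B\ge0$ and $\psi_B$ is a unit vector supported on $B$. After a random change of basis, described in Appendix B, we may assume that
\begin{equation}\label{eq:flat}
|\psi_i|^2\le4\Lambda/N\qquad\text{for all }i .
\end{equation}

Let $k_B$ be the largest odd integer not exceeding $\sqrt{N/|B|}$, so that $k_B\ge\frac13\sqrt{N/|B|}$. The matrix $\Pi_BP/(8\sqrt\Lambda)$ equals $\sigma_B\psi_B\psi^\dagger$ with $\sigma_B=a_B/(8\sqrt\Lambda)$, and \eqref{eq:flat} gives $k_B\sigma_B\le1/4$. By \eqref{eq:aa}, we can block encode
\[
A_B=\mu_B\,\psi_B\psi^\dagger,\qquad \mu_B=\mu_{k_B}(\sigma_B),
\]
in time $\tO(\Delta^{-1}\sqrt{N/|B|})$. This circuit loads no vector, since its reflections act only on ancillas.

A \emph{seed} for $B$ is a known unit vector $y$, supported on $B$, with $|\psi_B^\dagger y|\ge1/2$. For any block $B'$, a single load of $y$ lets us prepare
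\begin{equation}\label{eq:transfer}
A_{B'}A_B^\dagger y=\zeta\,\mu_{B'}\psi_{B'},\qquad \zeta=\mu_B\,\psi_B^\dagger y .
\end{equation}
The factor $\zeta$ does not depend on $B'$. One known block therefore gives access to all the others, with consistent phases.

\subsection*{Algorithm}
The algorithm first grows a seed of size $m$ and then uses it to read the remaining blocks. Put
\[
\nu=\frac1{480\Lambda},\qquad \delta=\frac{\epsilon\nu^2}{1200\sqrt\Lambda}.
\]

\medskip\noindent\textbf{Algorithm 1 (amplified block method).} The parameter is a power of two $m\le N$.
\begin{enumerate}
\item Construct the block encoding of $P$ and choose the random basis.
\item Prepare $\psi$ once and measure it, obtaining an index $i_0$. Let $B_\ell$ be the block of size $2^\ell$ containing $i_0$, and let $y$ be the $i_0$-th basis vector.
\item For $\ell=0,\dots,\log_2m-1$, estimate $A_{B_{\ell+1}}A_{B_\ell}^\dagger y$ to error $\nu^2/8$ by Lemma~\ref{lem:tomo}, and replace $y$ by the normalized estimate.
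\item Let $B=B_{\log_2m}$. For every block $B'$ of size $m$, compute an estimate $\hat y_{B'}$ of $A_{B'}A_B^\dagger y$ to error $\delta$.
\item Set $\hat\zeta=|y^\dagger\hat y_B|^{1/2}$ and $x=8\sqrt\Lambda\sum_{B'}G_{k_B}(\hat y_{B'}/\hat\zeta)$. Normalize $x$, undo the change of basis and output the result.
\end{enumerate}
If an expression is undefined, the algorithm stops with an arbitrary output.

\section*{Rigorous guarantee}

Fix a sufficiently large power $S_0=\Lambda^C$.

\begin{theorem}[Main result]\label{thm:main}
For all $S\ge S_0$ and $M\ge0$, the least time in which an $(S,M)$-hybrid algorithm solves Problem~\ref{prob} is given by \eqref{eq:main}. In particular, without QRAM it is
\[
\widetilde\Theta\left(\frac{N^{4/3}}{S^{1/3}\Delta^{2/3}\epsilon}+\frac{N}{\Delta\epsilon}\right).
\]
\end{theorem}
This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, which also count queries separately from time.

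\subsection*{Cost of the amplified block method}

\begin{theorem}\label{thm:upper}
For every power of two $m\le N$ and every $S\ge S_0$, Algorithm 1 solves Problem~\ref{prob} on $S$ qubits without QRAM, with
\[
Q=\tO\left(\frac N{\Delta\epsilon}\sqrt{\frac Nm}\right),\qquad
T=\tO\left(\frac N{\Delta\epsilon}\sqrt{\frac Nm}+\frac{Nm}{\epsilon S}\right).
\]
With $\tO(m)$ bits of QRAM, the second term in $T$ can be dropped. In both cases the number of classical operations obeys the same bound as $T$.
\end{theorem}
The proof is in Appendix B.

\subsection*{A lower bound for all hybrid algorithms}

\begin{theorem}\label{thm:lower}
Let $0\le\gamma\le1/2$. Suppose that an $(S,M)$-hybrid algorithm solves Problem~\ref{prob} for every Hamiltonian $H=-\Delta\psi\psi^\dagger$ with $\langle0|\psi\rangle=\gamma$. Then
\begin{equation}\label{eq:lower}
Q\ge\frac{N}{1000\Delta\epsilon}
\qquad\text{and}\qquad
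Q^2\left(\gamma^2N+M+\frac{\epsilon ST\log(2T)}{N}\right)\ge\frac{cN^3}{\Delta^2\epsilon^2}.
\end{equation}
\end{theorem}

The proof, in Appendix C, has two parts. For these Hamiltonians, the amplitudes of all branches of the computation form a vector $\Psi(X)$ that is polynomial in $X=\psi\psi^\dagger$. We evaluate it at a random non-Hermitian projector $X$, where its norm need not be one.

First, an algorithm that learns $\psi$ must have $\E\log^+\norm{\Psi(X)}=\Omega(N/\epsilon)$. The reason is that the probability of a correct answer for $\psi$ falls from a constant to $e^{-\Omega(N)}$ when the ground state is rotated by $\cO(\epsilon)$ in a random direction.

Second, a short segment of the computation can increase the norm only slightly. However much the controller knows, it has only a limited number of short instruction sequences to choose from, and a moment estimate controls all of them at once.

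\section{Complexity with an initial guess or an entry oracle}\label{sec:cases}

\begin{corollary}\label{cor:guess}
Fix a constant $\epsilon\le1/12$, and let $S\ge S_0$ and $0<\gamma\le1/2$. Under the promise $|\langle0|\psi\rangle|\ge\gamma$, the optimal time for Problem~\ref{prob} is
\[
\widetilde\Theta\left(\frac N\Delta\min\left\{\frac1\gamma,\sqrt{\frac N{m_*}}\right\}\right).
\]
\end{corollary}
The proof is in Appendix D. For a small device and a constant gap, the initial guess starts to help at $\gamma\approx N^{-1/3}$, well above the overlap $N^{-1/2}$ of a random vector.

\begin{corollary}\label{cor:dense}
Let $H$ be Hermitian with a non-degenerate ground state and a gap bounded below by a known constant. Suppose that its entries have modulus at most $\mu=\widetilde\Theta(N^{-1/2})$ and are returned, with $\tO(1)$ bits, by a unit-cost quantum oracle. With $S\ge S_0$ qubits and no QRAM, the ground state can be computed to error $\epsilon$, with probability at least $2/3$, in total time
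\[
\tO\bigl((N^{5/3}S^{-1/3}+N^{3/2})/\epsilon\bigr).
\]
\end{corollary}
\begin{proof}
The matrix $H/(N\mu)$ has a block encoding that uses $\cO(1)$ entry queries and $\tO(1)$ gates and qubits \cite{GSLW19}. Its gap is $\widetilde\Omega(N^{-1/2})$. Apply the upper bound of Theorem~\ref{thm:main}.
\end{proof}

Up to sign, the hard instances of \cite{CGW24} belong to this class with high probability. At constant precision they require $\Omega(N^2)$ classical queries and $\widetilde\Omega(N^{3/2})$ quantum queries. Thus polylogarithmically many qubits already give a polynomial speedup without QRAM, and $\tO(\sqrt N)$ qubits give the full speedup.

\section{Conclusion}

We have found the time--space trade-off for computing a non-degenerate ground state from black-box access, up to polylogarithmic factors in all parameters. Amplified blocks of the filter give an optimal method. At constant gap and precision, a device with polylogarithmically many qubits is slower by a factor $\widetilde\Theta(N^{1/3})$ than one with full QRAM, whatever classical resources support it.

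Three questions remain. Is the exponent $5/3$ of Corollary~\ref{cor:dense} optimal? Our lower bound does not cover entry oracles. What is the optimal time when the initial overlap is large and $\epsilon$ is small? Corollary~\ref{cor:guess} treats only constant precision. Finally, does the upper bound extend to degenerate ground spaces?

\section{Appendices}

\subsection*{A. The proofs of Lemmas~\ref{lem:load} and~\ref{lem:tomo}}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
The circuit of \cite{GR02}, followed by a diagonal phase and an ancilla rotation for the norm, prepares a vector in $\C^m$. It uses $\tO(1)$ gates and $\tO(1)$ lookups in a table of $\cO(m)$ angles, each stored with $\cO(\Lambda)$ bits. The table takes $\tO(m)$ classical operations to compute. This proves (b).

For (a) we use \cite[Theorem 5]{BBG13}: $r$ coherent lookups in a table of $r$ entries of $\tO(1)$ bits, held in qubits, can be performed together with $\tO(r)$ gates and qubits. Divide our table into $\cO(m/r)$ pages of $r$ entries. For each page, write it into work qubits and perform the $r$ lookups at the requested offsets. Copy each result if its address belongs to this page. Then undo the lookups and erase the page. The total cost is $\tO(m)$.
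\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tomo}]
We first show how to estimate, to constant error, a vector $p\in\C^m$ prepared by a circuit $W'$. Let $u$ be the uniform superposition of the $m$ indices, with all ancillas zero. For $\omega\in\{1,-i\}$, prepare
\[
(\ket0u+\omega\ket1W'\ket0)/\sqrt2,
\]
apply a Hadamard gate to the first qubit, and measure. The outcome with first bit $b$, index $j$ and ancillas zero has probability $|m^{-1/2}+(-1)^b\omega p_j|^2/4$. Record $(-1)^b\sqrt m$ times the $j$-th basis vector for this outcome, and record zero if an ancilla is nonzero.

The record has mean $\operatorname{Re}(\omega p)$ and norm at most $\sqrt m$. The average of $K$ records has expected error at most $\sqrt{m/K}$. By McDiarmid's inequality, its error exceeds $\sqrt{m/K}+\xi$ with probability at most $e^{-K\xi^2/(2m)}$. So $K=\Theta(m\Lambda)$ runs for each $\omega$ give any fixed constant error.

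Now suppose that we know $\hat y$ with $\norm{\hat y}\le1$ and $\norm{\hat y-y}\le t$. Initially $\hat y=0$ and $t=1$. A linear combination of $W$ and one load prepares $(y-\hat y)/4$. Amplify this vector by \eqref{eq:aa} with the largest odd $k\le1/t$, so that $k\ge1/(3t)$. We obtain a circuit that prepares $p$ with $\norm p\le1/2$ and $4G_k(p)=y-\hat y$.

Compute $\hat p$ with $\norm{\hat p-p}\le1/48$. Then
\[
\norm{\hat y+4G_k(\hat p)-y}\le\frac{8}{48k}\le\frac t2 .
\]
Projecting the new estimate onto the unit ball does not increase its error. After $\lceil\log_2(1/\delta)\rceil$ rounds we are done.
\end{proof}

\subsection*{B. The proof of Theorem~\ref{thm:upper}}

The algorithm calls its subroutines $2^{\cO(\Lambda)}$ times. Their negligible errors therefore change its success probability by a negligible amount, and we treat them as exact.

\emph{The random basis.} Let $F=\mathsf H^{\otimes n}\Sigma$, where $\mathsf H$ is the Hadamard gate and $\Sigma$ is diagonal with $2\Lambda$-wise independent uniform signs. Such signs are given by one output bit of a random polynomial of degree less than $2\Lambda$ over $\mathbb F_{2^n}$. Hence $F$ needs $\tO(1)$ gates and qubits. Expanding the moment, as in Khintchine's inequality, gives
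\[
\E|(F\psi)_i|^{2\Lambda}\le(2\Lambda-1)!!\,N^{-\Lambda}\le(\Lambda/N)^\Lambda .
\]
By Markov's inequality and a union bound, $F\psi$ violates \eqref{eq:flat} with probability at most $N4^{-\Lambda}<1/100$. We replace $\psi$ by $F\psi$ and $P$ by $FPF^\dagger$. The classical computer undoes $F$ in time $\tO(N)$.

\emph{The seeds.} A given block $B$ of size $2^\ell$ equals $B_\ell$ with probability $a_B^2$. There are $N/2^\ell$ such blocks, so
\[
\mathbb P\left(a_{B_\ell}^2<\frac{2^\ell}{100\Lambda N}\right)\le\frac1{100\Lambda}.
\]
Since $n+1\le\Lambda$, with probability at least $99/100$ none of these events occurs. In that case, for all $\ell$,
\[
\mu_{B_\ell}\ge\frac12k_{B_\ell}\sigma_{B_\ell}
\ge\frac12\cdot\frac13\cdot\frac1{8\sqrt\Lambda}\cdot\frac1{10\sqrt\Lambda}=\nu .
\]

The vector $y$ in Step 2 is a seed for $B_0$. If $y$ is a seed for $B_\ell$, then $|\zeta|\ge\nu/2$ in \eqref{eq:transfer}. The vector estimated in Step 3 is then a multiple of $\psi_{B_{\ell+1}}$ of norm at least $\nu^2/2$. It is estimated with relative error at most $1/4$, so the normalized estimate is a seed for $B_{\ell+1}$.

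\emph{The output.} In Step 4 we have $y^\dagger A_BA_B^\dagger y=|\zeta|^2$. Hence $\bigl|\hat\zeta-|\zeta|\bigr|\le\delta/|\zeta|$ and $\hat\zeta\ge\nu/4$. With $e^{i\alpha}=\zeta/|\zeta|$, equation \eqref{eq:transfer} gives
\[
\left\lVert\frac{\hat y_{B'}}{\hat\zeta}-e^{i\alpha}\mu_{B'}\psi_{B'}\right\rVert
\le\frac\delta{\hat\zeta}+\frac{\delta}{\hat\zeta|\zeta|}\le\frac{12\delta}{\nu^2}.
\]
Both vectors lie in the ball of radius $3/4$. The map $8\sqrt\Lambda\,G_{k_B}$ sends the second one to $e^{i\alpha}\Pi_{B'}\psi$, and its Lipschitz constant is at most $48\sqrt{\Lambda m/N}$. The $N/m$ blocks are orthogonal, so
\[
\norm{x-e^{i\alpha}\psi}\le576\sqrt\Lambda\,\delta/\nu^2\le\epsilon/2 .
\]
Normalization at most doubles this error. The total failure probability is less than $1/3$.

\emph{The cost.} First ignore the loads. Steps 1 and 2 cost $\tO(\sqrt N/\Delta)$. By Lemma~\ref{lem:tomo}, a stage of Step 3 with block size $m'$ costs $\tO(m'\sqrt{N/m'}/\Delta)$, which is $\tO(N/\Delta)$. Step 4 costs
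\[
\tO\left(\frac Nm\cdot\frac m\epsilon\cdot\frac1\Delta\sqrt{\frac Nm}\right).
\]
This proves the bound on $Q$.

There are $\tO(N/\epsilon)$ loads in total. A round of tomography on a block of size $m'\le m$ repeats each of its circuits at least $m'$ times. These circuits load two known vectors, the seed and the current estimate, both of dimension at most $m'$. Run the repetitions side by side in groups of $r=\widetilde\Theta(\min\{m',S\})$, with $r\le m'$ chosen so that a group fits in $S$ qubits. By Lemma~\ref{lem:load}(a), the average cost of a load is $\tO(1+m/S)$. With $\tO(m)$ bits of QRAM, rewritten once per round, Lemma~\ref{lem:load}(b) reduces this to $\tO(1)$.

The classical computer spends $\tO(1)$ operations per instruction and $\tO(m')$ further operations per round. This completes the proof. \qed

\subsection*{C. The proof of Theorem~\ref{thm:lower}}

\emph{The instances.} Write $e_0=\ket0\in\C^N$, $\beta=\sqrt{1-\gamma^2}$ and $d=N-2$. For a unit vector $v\perp e_0$, let
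\[
\psi_v=\gamma e_0+\beta v,\qquad H_v=-\Delta\psi_v\psi_v^\dagger .
\]
If $X$ is an orthogonal projector and $H=-\Delta X$, then $e^{-iH}=I+(e^{i\Delta}-1)X$. In the block-encoding model we use
\[
\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}
=\sigma_x\otimes I+\bigl(-\Delta\sigma_z+(\sqrt{1-\Delta^2}-1)\sigma_x\bigr)\otimes X .
\]
In either model, a controlled query and its inverse have the form
\begin{equation}\label{eq:query}
O_\pm(X)=K^0_\pm\otimes I+K_\pm\otimes X,\qquad \norm{K_\pm}\le2\Delta ,
\end{equation}
where the first factor acts on all other qubits. We use \eqref{eq:query} to define $O_\pm(X)$ for every matrix $X$. It is unitary when $X$ is an orthogonal projector.

\emph{The tree.} Round each gate to within $1/(1000T)$ in a fixed net of size $(2T)^{\cO(1)}$. This changes the success probability by at most $1/500$. Then fix the controller's random choices so that its average success probability, over uniformly random $v$, is at least $0.66$.

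The algorithm is now a finite tree that branches on measurement outcomes and has an output $x_\ell$ at each leaf $\ell$. After truncating branches that no valid input reaches, every path has at most $T$ instructions and $Q$ queries. Let $\mathcal G$ be the set of $v$ on which the algorithm succeeds with probability at least $1/4$. Then $\mathbb P(\mathcal G)\ge(0.66-0.25)/0.75>1/2$.

Let $V_\ell(X)$ be the product of the gates, measurement projectors, QRAM reads and operators $O_\pm(X)$ along the path to $\ell$. Define
\[
\Psi(X)=\bigoplus_\ell V_\ell(X)\ket0 .
\]
This is a polynomial in the entries of $X$. For $X=\psi_v\psi_v^\dagger$, the squared norm of its $\ell$-th summand is the probability of reaching $\ell$.

We use the following \emph{product rule}. Suppose that every path of a subtree has $q$ query slots, and that the $i$-th slot is always filled by a map of norm at most $g_i$. Then the direct sum of the path operators has norm at most $g_1\cdots g_q$. This follows by induction on the depth, because gates and reads are unitary and a measurement splits a vector into orthogonal parts. A slot may also map into several copies of the state space, with later operators acting on each copy. Paths with fewer queries are padded by identities, regarded as queries with $K_\pm=0$.

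Call a random matrix \emph{admissible} if it has the form
\begin{equation}\label{eq:adm}
X=X_0+s\,\phi w^\dagger ,
\end{equation}
where $X_0$ is a fixed matrix within distance $2\gamma$ of an orthogonal projector, $\phi$ is a fixed unit vector, $s\in[-4,4]$ is fixed, and $w$ is uniform on the unit sphere of a fixed $d$-dimensional subspace. With $\log^+t=\max\{0,\log t\}$, set
\[
D=\sup_{X\text{ admissible}}\E\log^+\norm{\Psi(X)} .
\]
An admissible $X$ is within distance $5$ of an orthogonal projector, so $\norm{O_\pm(X)}\le1+10\Delta$. The product rule gives
\begin{equation}\label{eq:trivial}
D\le10\Delta Q .
\end{equation}

\begin{lemma}[Learning forces growth]\label{lem:learn}
$D\ge N/(100\epsilon)$.
\end{lemma}

\begin{proof}
Let $(v,h)$ be a Haar-random orthonormal pair in $e_0^\perp$. For $z\in\C$, put
\[
u(z)=\gamma e_0+\beta(v\cos z+h\sin z),\qquad X(z)=u(z)\,u(\bar z)^\dagger .
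\]
The matrix $X(z)$ is an entire function of $z$. Let $f(z)$ be the norm of the part of $\Psi(X(z))$ that lies on leaves whose outputs are correct for $\psi_v$. As $f$ is the norm of a holomorphic vector function, $\log f$ is subharmonic. For $v\in\mathcal G$ we have $f(0)\ge1/2$.

For real $\theta$, write
\[
v'=v\cos\theta+h\sin\theta,\qquad h'=-v\sin\theta+h\cos\theta .
\]
This is again a Haar-random orthonormal pair in $e_0^\perp$.

\emph{Real points.} Let $3\epsilon\le|\theta|\le1$. Then $f(\theta)^2$ is the probability that the algorithm, run on $H_{v'}$, gives an answer correct for $\psi_v$. Condition on $v'$ and on that answer $x$. The vector $h'$ is still uniform on the unit sphere of $\{e_0,v'\}^\perp$. Let $x_\perp$ be the projection of $x$ onto this space.

Since $v=v'\cos\theta-h'\sin\theta$, correctness implies that $h'$ is within distance $\epsilon/(\beta|\sin\theta|)\le1/2$ of $\C x_\perp$. A uniform unit vector in $\C^d$ is within distance $t\le1$ of a fixed complex line with probability $t^{2(d-1)}$. Hence $\E f(\theta)^2\le4^{-(N-3)}$. By Jensen's inequality and $\mathbb P(\mathcal G)\ge1/2$,
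\begin{equation}\label{eq:slit}
\E[\log f(\theta)\mid\mathcal G]\le-(N-\tfrac72)\log2 .
\end{equation}

\emph{Complex points.} Let $z=\theta+i\eta$ with $|\eta|\le1$. Put $\rho=\cosh2\eta\in[1,4]$ and
\[
\varphi=\frac{v'\cosh\eta+ih'\sinh\eta}{\sqrt\rho},\qquad
w=\frac{v'\sinh\eta-ih'\cosh\eta}{\sqrt\rho}.
\]
The pair $(\varphi,w)$ arises from $(v,h)$ by a fixed $2\times2$ unitary, so it is Haar-random. Direct substitution gives
\[
u(z)=\gamma e_0+\beta\sqrt\rho\,\varphi,\qquad
u(\bar z)=\frac{u(z)}\rho+\gamma\left(1-\frac1\rho\right)e_0+\frac{\beta\sinh2\eta}{\sqrt\rho}\,w,
\]
and $u(\bar z)^\dagger u(z)=1$. Let $a=\norm{u(z)}\le\sqrt\rho$ and $\phi=u(z)/a$. Then $X(z)\phi=\phi$ and $w\perp\phi$, so
\[
X(z)=\phi\phi^\dagger+a\gamma\left(1-\frac1\rho\right)\phi\,e_0^\dagger(I-\phi\phi^\dagger)
+\frac{a\beta\sinh2\eta}{\sqrt\rho}\,\phi w^\dagger .
\]
The second term has norm at most $2\gamma$. The coefficient of the third has modulus at most $\sinh2<4$. Thus $X(z)$ is admissible conditionally on $\varphi$. Since $f(z)\le\norm{\Psi(X(z))}$, we obtain
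\begin{equation}\label{eq:circle}
\E[\log f(z)\mid\mathcal G]\le2D .
\end{equation}

\emph{Combining the estimates.} Let $\Omega$ be the open unit disc with the real points $|\theta|\ge3\epsilon$ removed, and let $\omega$ be its harmonic measure at $0$. We claim that the unit circle has measure at most $6\epsilon\le1/2$.

The function $\Phi(z)=2z/(1+z^2)$ maps the unit disc conformally onto the plane with the real points of modulus at least $1$ removed. With $t_0=\Phi(3\epsilon)\le6\epsilon$, the function $y\mapsto\Phi^{-1}(t_0\Phi(y))$ therefore maps the disc onto $\Omega$ and fixes $0$. As $\Phi(e^{it})=1/\cos t$, it sends $e^{it}$ to the unit circle exactly when $|\cos t|\le t_0$. These points have normalized measure $\frac2\pi\arcsin t_0\le t_0$, which proves the claim.

By subharmonicity, $\log f(0)\le\int\log f\,d\omega$ \cite{Ran95}. Take expectations conditional on $\mathcal G$. Fubini's theorem applies because $\log f$ is bounded above on the closed disc, uniformly in $(v,h)$. From \eqref{eq:slit} and \eqref{eq:circle},
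\[
-\log2\le12\epsilon D-\tfrac12(N-\tfrac72)\log2 .
\]
For $N\ge16$ this gives $12\epsilon D\ge(N/4)\log2$, and the lemma follows.
\end{proof}

\begin{lemma}[Limited memory bounds growth]\label{lem:growth}
For every integer $R$ with $1\le R\le Q$,
\[
D\le3RS+C\Delta Q\left(\gamma+\sqrt{\frac{M+(T/R)\log(2TS(M+1))}{N}}\right).
\]
\end{lemma}

\begin{proof}
Fix an admissible $X$ as in \eqref{eq:adm}. Let $f_1,\dots,f_d$ be an orthonormal basis of the subspace containing $w$. Let $\bar w\in\C^d$ be the conjugated coordinate vector, so that $\phi w^\dagger=\sum_i\bar w_i\,\phi f_i^\dagger$.

\emph{Segments.} Put $t=\lceil T/R\rceil$ and $q=\lceil Q/R\rceil$. Starting at the root, end a segment as soon as it contains $t$ instructions, contains $q$ queries, or reaches a leaf. Every path has at most $2R+1\le3R$ segments.

The \emph{transcript} $\tau$ of a segment lists the QRAM contents at its start, its instructions and its measurement outcomes. It determines the product $V_\tau(X)$ of the operators in the segment, regardless of the controller's earlier history. There are at most $(2TS(M+1))^{\cO(1)}$ choices for an instruction and its outcome. Hence the number of pairs $(\tau,j)$ with $1\le j\le q$ is at most $e^b$, for an integer $b$ satisfying
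\begin{equation}\label{eq:b}
q\le b\le C\bigl(M+(T/R)\log(2TS(M+1))\bigr).
\end{equation}

\emph{Expansion in $w$.} For $J\subseteq\{1,\dots,q\}$ with $|J|=j$, define a linear map $L_{\tau,J}$ from $(\C^d)^{\otimes j}$ to $2^S\times2^S$ matrices as follows. Its value on the basis vector $(i_1,\dots,i_j)$ is the product along $\tau$ in which the $r$-th slot of $J$ holds $K_\pm\otimes\phi f_{i_r}^\dagger$ and every other query slot holds $O_\pm(X_0)$. We give matrices the Frobenius norm, and $\norm{L_{\tau,J}}_F^2$ is the sum of the squared norms of these values. With $L_{\tau,j}=\sum_{|J|=j}L_{\tau,J}$,
\begin{equation}\label{eq:dyson}
V_\tau(X)=\sum_{j=0}^qs^jL_{\tau,j}\bigl(\bar w^{\otimes j}\bigr).
\end{equation}

Fix a node where a segment starts, and let $\mathcal T$ be the set of transcripts of the segments starting there. We have $\norm{O_\pm(X_0)}\le g:=1+4\Delta\gamma$. Also, the map $x\mapsto\bigoplus_i(K_\pm\otimes\phi f_i^\dagger)x$ has norm at most $2\Delta$, because $\sum_if_if_i^\dagger\preceq I$. Apply the product rule to each of the $2^S$ basis states of the device. This gives
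\[
\sum_{\tau\in\mathcal T}\norm{L_{\tau,J}}_F^2\le2^Sg^{2q}(2\Delta)^{2j}.
\]
By the triangle inequality over $J$,
\begin{equation}\label{eq:coef}
\Bigl(\sum_{\tau\in\mathcal T}\norm{L_{\tau,j}}_F^2\Bigr)^{1/2}\le2^{S/2}g^q\binom qj(2\Delta)^j .
\end{equation}

\emph{One estimate for all transcripts.} Let $Z=Z(w)\ge0$ be the least number such that
\begin{equation}\label{eq:Z}
\norm{L_{\tau,j}(\bar w^{\otimes j})}_F\le Z^j\norm{L_{\tau,j}}_F
\qquad\text{for all }\tau\text{ and }1\le j\le q .
\end{equation}
The average $\E(\bar w\bar w^\dagger)^{\otimes k}$ is the projector onto the symmetric subspace divided by $\binom{d+k-1}{k}$ \cite{Har13}. It is therefore at most $(k/d)^kI$. For any $L=L_{\tau,j}$ and any integer $p\ge1$, it follows that
\[
\E\norm{L(\bar w^{\otimes j})}_F^{2p}
=\E\norm{L^{\otimes p}(\bar w^{\otimes jp})}_F^2
\le\left(\frac{jp}d\right)^{jp}\norm L_F^{2p}.
\]
Choose $p=\lceil b/j\rceil$, so that $b\le jp\le2b$. By Markov's inequality and a union bound over the pairs $(\tau,j)$, for $\lambda\ge e$,
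\[
\mathbb P\left(Z^2>\frac{2b\lambda}d\right)\le e^b\lambda^{-b}\le\frac e\lambda .
\]
Integrating this tail gives $\E Z\le2\sqrt{2eb/d}\le5\sqrt{b/d}$.

\emph{Composition.} Combine \eqref{eq:dyson}, \eqref{eq:coef} and \eqref{eq:Z}. For every $w$, and simultaneously for every starting node, the map $x\mapsto\bigoplus_{\tau\in\mathcal T}V_\tau(X)x$ has Frobenius norm, and hence operator norm, at most
\[
\sum_{j=0}^q(4Z)^j\,2^{S/2}g^q\binom qj(2\Delta)^j
=2^{S/2}g^q(1+8\Delta Z)^q=:\Gamma .
\]
Since $\Gamma\ge1$, induction on the number of remaining segments gives $\norm{\Psi(X)}\le\Gamma^{3R}$. As $Rq\le2Q$,
\[
\log^+\norm{\Psi(X)}\le3RS+48\Delta Q(\gamma+Z).
\]
Take expectations and use \eqref{eq:b} and $d\ge N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:learn} and \eqref{eq:trivial} give the first inequality in \eqref{eq:lower}. Let
\[
R=\left\lfloor\frac{N}{1000\epsilon S}\right\rfloor ,
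\]
so that $R\le Q$. If $R=0$ or $M\ge N$, then the expression in parentheses in \eqref{eq:lower} is at least $cN$, because $T\ge Q\ge N/1000$. The second inequality then follows from the first.

Otherwise $S$ and $M$ are both $\cO(T)$, and
\[
3RS\le\frac{3N}{1000\epsilon},\qquad \frac TR\le\frac{2000\epsilon ST}N .
\]
Lemmas~\ref{lem:learn} and~\ref{lem:growth} now give
\[
\frac N{200\epsilon}\le C\Delta Q\left(\gamma+\sqrt{\frac{M+\epsilon ST\log(2T)/N}{N}}\right).
\]
Squaring proves the second inequality.
\end{proof}

\subsection*{D. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:guess}}

Let $m_0=(NS^2/\Delta^2)^{1/3}$. If $m\le m_0$, then $m/S\le\Delta^{-1}\sqrt{N/m}$, so the first term of the time bound in Theorem~\ref{thm:upper} dominates. If $m\le M/\Lambda^C$, the second term can be dropped. Take the largest power of two $m\le N$ that satisfies one of these conditions. Then $m=\widetilde\Omega(m_*)$, which gives the upper bound in Theorem~\ref{thm:main}.

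For the lower bound we may assume $T\le(N/(\Delta\epsilon))^2$, so that $\log(2T)=\cO(\Lambda)$. Replace $Q$ by $T$ in the second inequality of \eqref{eq:lower}. One of its three terms must be at least a third of the right-hand side. Hence
\[
T=\widetilde\Omega\left(\frac N{\Delta\epsilon}\min\left\{\frac1\gamma,\sqrt{\frac NM},\sqrt{\frac N{m_0}}\right\}\right),
\]
where a fraction with denominator zero is infinite. We also have $T\ge N/(1000\Delta\epsilon)$. For $\gamma=0$ these two bounds prove Theorem~\ref{thm:main}. For $\gamma>0$ they prove the lower bound in Corollary~\ref{cor:guess}.

For the upper bound in the corollary, it remains to reach time $\tO(N/(\gamma\Delta))$. Fixed-point amplitude amplification \cite{GSLW19} of $P\ket0$ prepares a multiple of $\psi$ of norm at least $1/2$ in time $\tO(1/(\gamma\Delta))$. The sampling procedure at the start of the proof of Lemma~\ref{lem:tomo} estimates this vector to constant error with $\tO(N)$ runs and no loads. Normalizing the estimate completes the proof. \qed

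\end{document}
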